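# Partial Regularity of Optimal Shapes in Three-Dimensional Stokes Flow

Claude

*Autonomous unpublished manuscript*

**Abstract** We study minimizers, among all Caccioppoli sets, of the total potential power of a three-dimensional Stokes flow plus a perimeter term. The force is bounded and the boundary velocity is Lipschitz. We assume either that this velocity has no zeros, or that it describes finitely many smooth nondegenerate inlets and outlets. In the second case the container satisfies an exterior ball condition and the force has compact support. We prove that the free boundary of every minimizer is a $C^{2,\alpha}$ surface outside a closed set of zero $\mathcal H^{5/3}$ measure, and that the classical optimality condition holds on this surface. No smallness, symmetry or topological assumption is made. The main tool is a pressure weighted estimate for the Stokes system in mean convex open sets which involves no inf-sup constant.

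**Keywords** Shape and topology optimization · Stokes flow · Perimeter penalization · Free boundary regularity · Mean convex sets

**AMS Subject Classification** 35R35 · 35Q35 · 49Q10 · 49Q20 · 76D07

## 1 Introduction

Garcke and Hecht [12] combined the porous medium approach of [4] with a phase field regularization. As a Γ-limit they obtained a problem which can be outlined as

$$\min_{(E,u)}\int_\Omega \frac\mu2|\nabla u|^2-f\cdot u\,dx+\gamma c_0P_\Omega(E),\qquad \operatorname{div}u=0,\quad u=0\text{ outside }E.$$

Every Caccioppoli set is a possible fluid region, and this is why minimizers exist. It leaves open whether an optimal design has walls in any classical sense. In particular, optimality conditions in Hadamard form, which go back to [17], are derived under the assumption that the minimizer is regular, see [13]. We show that in three dimensions, for the classes of data in (A1) and (A2) below, this assumption holds away from a closed set of dimension at most $5/3$.

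Scalar analogues are well understood, see [1, 2, 8, 9]. In [8, 9] the optimal set is shown to be mean convex in a weak sense, and the maximum principle then makes the bulk energy a lower order perturbation of the perimeter. We borrow the first of these steps. The second is not available for the Stokes system. For Stokes flow with a volume term in place of the perimeter, Hölder and Lipschitz continuity of the velocity were proved in [11] and [7]. For Navier slip conditions, [6] gives existence and, in the plane, closedness of the optimal obstacle. We know of no earlier regularity result for the free boundary of the above problem in three dimensions.

There is also a geometric obstruction. For every $\rho>0$ the Poiseuille flow

$$E=\{|x'|<\rho\},\qquad u=\tfrac12\rho^{-3/2}(\rho^2-|x'|^2)e_3,\qquad p=-2\rho^{-3/2}x_3$$

solves the Stokes equations and the normalized optimality condition $H=|\partial_\nu u|^2$. Its energy in the unit ball is of order $\rho$. Thin pipes are therefore invisible to the energy, and they might a priori accumulate everywhere.

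The pressure does see them: $\int_{B_1}|p|^{2/3}|\nabla u|^2$ is of order one for all small $\rho$. In Sect. 4 we estimate precisely this quantity, using only mean convexity. The proof combines the ground state proof of Hardy's inequality [3] with an explicit special function, in the spirit of Burkholder's method. Section 5 provides a way to cut off a solenoidal field across arbitrarily many pipes. In Sect. 6 we deduce the regularity theorem.

## 2 Sharp Interface Problem

Let $\mu,\gamma>0$, $\beta\in(-1,1)$ and $c_0=\pi/2$. Following [12], we minimize

$$J_0(\varphi,u):=\int_\Omega\frac\mu2|\nabla u|^2-f\cdot u\,dx+\gamma c_0P_\Omega(\{\varphi=1\}).\tag{1}$$

Admissible are $\varphi\in BV(\Omega,\{\pm1\})$ with $\int_\Omega\varphi\le\beta|\Omega|$, and solenoidal $u\in H^1(\Omega,\mathbb R^3)$ with $u=g$ on $\partial\Omega$ and $u=0$ a.e. in $\{\varphi=-1\}$. We assume:

**(A1)** $\Omega\subset\mathbb R^3$ is a bounded Lipschitz domain with outer normal $n_\Omega$, $f\in L^\infty(\Omega,\mathbb R^3)$, and $g$ is Lipschitz with $\int_{\partial\Omega}g\cdot n_\Omega=0$.

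**(A2)** One of the following holds.

(a) $g$ has no zeros.

(b) $\Omega$ satisfies a uniform exterior ball condition and $f$ has compact support in $\Omega$. The boundary $\partial\Omega$ is smooth near the closure of $\Gamma:=\{g\ne0\}$. The set $\Gamma$ is a possibly empty smooth subdomain of $\partial\Omega$, not necessarily connected, with rim $\partial\Gamma$. Moreover $|g\cdot n_\Omega|\ge c\operatorname{dist}(\cdot,\partial\Gamma)$ in $\Gamma$ near $\partial\Gamma$, for some $c>0$.

**Theorem 1** *Assume (A1) and (A2), and let $(\varphi,u)$ be a minimizer of (1). Then $\{\varphi=1\}$ coincides a.e. with an open set $E$, and $u\in C^{0,1/2}_{loc}(\Omega)\cap W^{1,8/3}_{loc}(\Omega)$. There is a relatively closed set $\Sigma\subset\partial E\cap\Omega$ with*

$$\mathcal H^{5/3}(\Sigma)=0$$

*such that near each point of $(\partial E\cap\Omega)\setminus\Sigma$ the set $E$ is the subgraph of a function of class $C^{2,\alpha}$ for all $\alpha<1$. This function is $C^\infty$ if $f$ is. For a constant $\lambda\ge0$ we have*

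$$\gamma c_0H+\lambda=\frac\mu2|\partial_\nu u|^2\quad\text{on }(\partial E\cap\Omega)\setminus\Sigma,\tag{2}$$

*where $\nu$ is the outer normal of $E$ and $H=\operatorname{div}_{\partial E}\nu$.*

By [12, Corollary 1], the theorem applies in particular to the limits of minimizers of the phase field problems considered there.

*Remark 1* Case (a) contains drag minimization. It is also generic: for Lipschitz $g$ the set $g(\partial\Omega)$ is a compact null set, so $g+a$ has no zeros for all $a$ in an open subset of $\mathbb R^3$ of full measure. Case (b) contains pipe design in a box with circular openings and parabolic profiles. We do not know whether $\Sigma$ is always empty, or whether (A2) can be dropped.

## 3 First Properties of Minimizers

After multiplying $u$, $g$ and $f$ by constants, $E=\{\varphi=1\}$ and $u$ minimize

$$\mathcal F(E,u):=\int_\Omega|\nabla u|^2-2f\cdot u\,dx+P_\Omega(E)$$

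under an upper bound on $|E|$. A *pair* is a Caccioppoli set together with a solenoidal $H^1$ field which has trace $g$ and vanishes a.e. outside the set. Unless called absolute, constants may depend on the minimizer and on a compact subset of $\Omega$.

We may assume $P_\Omega(E)>0$. Choose two disjoint closed balls in $\Omega$, and in each a smooth compactly supported field $X$ with $\int_E\operatorname{div}X=-1$. Move the set by the flow $\Phi_t$ of $X$ and the velocity by the Piola transform $(D\Phi_t\,u/\det D\Phi_t)\circ\Phi_t^{-1}$. This changes $\mathcal F$ by $O(t)$ and the volume by $-t+o(t)$. A small ball misses one of the two chosen balls. Hence there are $\Lambda,r_0>0$ such that

$$\mathcal F(E,u)\le\mathcal F(F,w)+\Lambda|F\setminus E|\tag{3}$$

for every pair $(F,w)$ which agrees with $(E,u)$ outside a ball of radius $r_0$.

Let $S$ be the support in $\Omega$ of $\chi_{\Omega\setminus E}\,dx$. By (ii) below we may, and do, replace $E$ by the open set $\Omega\setminus S$. We put $\delta:=\operatorname{dist}(\cdot,\mathbb R^3\setminus E)$.

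**Lemma 1** *Let $K\subset\Omega$ be compact and let $r$ be small.*

(i) *For $x\in K$ we have $\int_{B_r(x)}|\nabla u|^2+P(E,B_r(x))\le Cr^2$. Hence $u\in C^{0,1/2}_{loc}(\Omega)$ and $|u|\le C\delta^{1/2}$ in $K$.*

(ii) *For $x\in S\cap K$ we have $|B_r(x)\setminus E|\ge r^3/C$.*

(iii) *Let $\psi$ be smooth near $y\in S$, with $\nabla\psi(y)\neq0$ and $\{\psi>\psi(y)\}\subset E$ near $y$. Then $\operatorname{div}(\nabla\psi/|\nabla\psi|)(y)\le\Lambda$.*

(iv) *We have $\Delta\operatorname{dist}(\cdot,\bar S)\le\Lambda$ in any open set disjoint from $\bar S$ whose points have nearest points in $S$. Under (A2)(b), after enlarging $\Lambda$, we have $\Delta\delta\le\Lambda$ in $E$.*

*Proof* (i) Let $w$ solve the Stokes problem in $B_r$ with boundary values $u$. Comparison with $(E\cup B_r,w)$ gives $\int_{B_r}|\nabla(u-w)|^2+P(E,B_r)\le Cr^2$. By interior estimates, $\phi(\rho)=\int_{B_\rho}|\nabla u|^2$ satisfies $\phi(\rho)\le C(\rho/r)^3\phi(r)+Cr^2$. The standard iteration lemma applies.

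(ii) Let $V(r)=|B_r\setminus E|$. Comparison with $(E\cup B_r,u)$ and the isoperimetric inequality give $V^{2/3}\le C(V'+\Lambda V)$, which we integrate.

(iii) Suppose not, and put $\psi_\tau=\psi-\psi(y)-|\cdot-y|^4+\tau$. For small $\tau>0$, the part $A$ of $S\cap\{\psi_\tau>0\}$ near $y$ lies in $B_{\tau^{1/4}}(y)$ and has positive measure. Integrating $\operatorname{div}(\nabla\psi_\tau/|\nabla\psi_\tau|)>\Lambda$ over $A$ gives $P_\Omega(E\cup A)+\Lambda|A|<P_\Omega(E)$ for a.e. $\tau$. This contradicts (3).

(iv) Let a smooth $\psi$ touch the distance function from below at $x$, and let $y$ be a nearest point. Then $n=\nabla\psi(x)$ is a unit vector, and $\partial_{nn}\psi(x)\le0$ because the distance is affine on $[y,x]$. If $y\in S$, then (iii) applies to $\psi(\cdot+x-y)$ and gives $\Delta\psi(x)\le\Lambda$. If, in the case of $\delta$, we have $y\in\partial\Omega$, we compare with the distance to the exterior ball. The inequality thus holds in the viscosity sense, and hence in distributions. □

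In $E$ there is a pressure $p$ with $-\Delta u+\nabla p=f$. We fix its additive constants arbitrarily, and define in $E$

$$v:=u/\delta,\qquad s:=|v|,\qquad W:=(p^2+s^2)^{1/2},\qquad D:=|\nabla u|^2+s^2.$$

Let $B_x:=B_{\delta(x)/2}(x)$, and let $a(x)^2$ be the mean value of $s^2$ over $B_x$. Interior estimates give

$$\sup_{B_{\delta(x)/3}(x)}(s+|\nabla u|)+\operatorname*{osc}_{B_{\delta(x)/3}(x)}p\le C\big(a(x)+\delta(x)\|f\|_\infty\big).\tag{4}$$

By Lemma 1(i) we also have, locally uniformly in $\Omega$,

$$\sup_{B_x}s+\operatorname*{osc}_{B_x}p\le C\delta(x)^{-1/2}.\tag{5}$$

Assumption (A2) enters the rest of the argument only through the next lemma.

**Lemma 2** *There is a locally Lipschitz function $\eta:\Omega\to[0,1]$, equal to $1$ in a neighbourhood of $S$, with the following properties. We have $\Delta\delta\le\Lambda$ near $E\cap\operatorname{spt}\eta$, the set $\operatorname{spt}\eta\cap\operatorname{spt}f$ is compact in $\Omega$, $\eta s\in L^2(E)$, and*

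$$\int_EW^{2/3}\big(\delta^2|\nabla\eta|^2D+|\nabla\eta||p||u|\big)<\infty.\tag{6}$$

*Proof* *Step 1: Continuity up to $\partial\Omega$.* Let $\Omega_r$ be the intersection of $\Omega$ with a coordinate cylinder of size $r$ centred on $\partial\Omega$. Let $w$ solve the Stokes problem in $\Omega_r$ with boundary values $u$. As before, $\int_{\Omega_r}|\nabla(u-w)|^2\le Cr^2$.

In three-dimensional Lipschitz domains the Stokes problem is well-posed in $W^{1,q}$ for some $q>3$, with constants depending on the Lipschitz character [5]. Near smooth boundary points every $q<\infty$ is allowed [10]. Subtracting a Lipschitz extension of $g$ and localizing, we find for $\phi(r)=\int_{\Omega_r}|\nabla u|^2$ that

$$\phi(\rho)\le C(\rho/r)^{3-6/q}\phi(r)+Cr^2.$$

Together with the interior iteration, this shows that $u$ is Hölder continuous in $\bar\Omega$, with exponent $1/2$ near smooth boundary points. In particular $\bar S$ does not meet $\{g\ne0\}$.

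In case (a) we take $\eta\in C_c^\infty(\Omega)$ equal to $1$ near $S$ and supported in $\{\operatorname{dist}(\cdot,S)<\operatorname{dist}(\cdot,\partial\Omega)\}$. Then $\nabla\eta$ has compact support in $E$, so (6) holds. In case (b) with $\Gamma=\emptyset$ we take $\eta=1$.

Steps 2 to 4 treat the remaining case. Near $\partial\Gamma$ let $z$ be the distance to $\partial\Omega$. Let $\rho$ be the signed geodesic distance from $\partial\Gamma$ of the projection onto $\partial\Omega$, positive in $\Gamma$. Put $h=\operatorname{dist}(\cdot,S)$.

*Step 2: $h/\rho^2\to\infty$ as $x\in\Gamma$ approaches $\partial\Gamma$.* Since $|g|\le Ch^{1/2}$, the lower limit of $h/\rho^2$ is positive. Suppose it is finite and attained along $x_k$. Rescale lengths around $x_k$ by $h(x_k)\ll\rho(x_k)$, and the velocity by $h(x_k)^{1/2}$.

Along a subsequence, $\Omega$ tends to $\{x_3>0\}$ and $h$ tends to the distance $h_\infty$ from a closed set $S_\infty$. We have $h_\infty\ge1=h_\infty(0)$ on $\{x_3=0\}$. Hence $e_3\in S_\infty\subset\{x_3\ge1\}$.

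In the slab $\{0<x_3<1\}$ the function $h_\infty$ is superharmonic by Lemma 1(iv). It satisfies $h_\infty\ge1-x_3$, with equality on the axis. So $h_\infty=1-x_3$ in the slab. The limit velocity is therefore bounded and solenoidal in the slab and vanishes on its top. By (A2)(b) it has a nonzero constant normal component on the bottom. The divergence theorem in large cylinders gives a contradiction.

*Step 3: A wedge of fluid.* Put $\psi=\frac M2(r\rho+\rho^2)-z$ in $Q=\{0\le\rho\le r,\ 0\le z\le Mr^2\}$. For large $M$ and then small $r$ we have $\operatorname{div}(\nabla\psi/|\nabla\psi|)\ge M/2-C>\Lambda$ in $Q$. By Step 2 we may also assume $h>Mr^2$ on $\Gamma\cap\{\rho=r\}$.

A positive maximum of $\psi$ on $\bar S\cap Q$ would then lie in the interior of $Q$, contradicting Lemma 1(iii). Thus $\{0<z<Mr\rho/2,\ \rho<r\}\subset E$.

*Step 4: The cut-off.* Let $\varrho=\operatorname{dist}(\cdot,\partial\Omega\setminus\Gamma)$. By Steps 1 and 3, $\Omega\cap\{\operatorname{dist}(\cdot,\Gamma)<8k\varrho\}\subset E$ for some small $k>0$. Let $\eta$ be a Lipschitz function of $\operatorname{dist}(\cdot,\Gamma)/\varrho$ which passes from $0$ to $1$ between $2k$ and $4k$.

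In this transition layer, $\delta$ is comparable to $\varrho$, $|\nabla\eta|\le C/\varrho$ and $|u|\le C\varrho^{1/2}$. Apply (4), and sum the oscillations of $p$ along the layer away from $\partial\Gamma$. This gives $W+|\nabla u|\le C\varrho^{-1/2}$. The integrand in (6) is thus at most $C\varrho^{-4/3}$, which is integrable near a curve.

*Step 5: Hardy's inequality.* In all cases $\eta u$, extended by zero, is a continuous $H^1$ function vanishing outside $E$. It is therefore an $H^1$ limit of functions $\psi$ with compact support in $E\cap\{\eta>0\}$. Testing $\Delta\delta\le\Lambda$ with $|\psi|^2/\delta$ gives $\|\psi/\delta\|_{L^2}\le C\|\psi\|_{H^1}$. Hence $\eta s\in L^2(E)$. □

## 4 A Pressure Weighted Estimate

The estimate of this section does not use minimality. The functions $\delta,v,s,W,D$ are defined as above.

**Theorem 2** *Let $E\subset\mathbb R^3$ be bounded and open, and let $f\in L^\infty(E)$. Let $u\in H^1(E)$ and $p$ solve $-\Delta u+\nabla p=f$, $\operatorname{div}u=0$. Let $\eta:E\to[0,1]$ be locally Lipschitz with $\eta s\in L^2(E)$, and let $\Delta\delta\le\Lambda$ near its support in $E$, where $\Lambda\ge0$. Then for all $N>0$, with $\zeta:=\min(W,N)^{2/3}$ and an absolute constant $C$,*

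$$\int_E\eta^2\zeta D\le C\int_E\zeta\Big(\delta^2|\nabla\eta|^2D+|\nabla\eta||p||u|+\eta^2\big(\Lambda\delta D+\delta^2|f|^2\big)\Big).\tag{7}$$

We regard $\zeta$ as a function of $(p,s)$ and put

$$\theta:=\tfrac16\min(|p|,N)^{2/3},\qquad Z:=\tfrac12p\zeta+\tfrac12\int_0^p\zeta\,dp',\qquad\kappa:=\frac1{2\zeta}\int_0^p\partial_s\zeta\,dp'.$$

With $G_{ij}=\partial_ju_i$ and $e=v/s$, let

$$n=\nabla\delta,\quad\xi=\delta\nabla p,\quad T=G-\tfrac23v\otimes n,\quad t=T^{\mathsf T}e,\quad\sigma=\delta\nabla s=t-\tfrac13sn,\quad V=(G-G^{\mathsf T})n.$$

The key quantity is

$$I:=\zeta\big(|T|^2+\tfrac29s^2-\kappa\,v\cdot\sigma\big)+\big(st-\tfrac12pv\big)\cdot\delta\nabla\zeta+\theta\big(|\xi|^2+2\xi\cdot V\big).$$

**Lemma 3** *Almost everywhere, $I\ge c_1(\zeta D+\theta|\xi|^2)$ with an absolute constant $c_1>0$.*

*Proof of Theorem 2* The functions $\zeta v$, $Z$ and $\zeta s^2$ are locally Lipschitz and piecewise $C^1$ in $(p,v)$, so the chain rule applies. In distributions, near the support of $\eta$,

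$$\begin{aligned}
\operatorname{div}(\zeta G^{\mathsf T}u)&=\zeta|G|^2+G^{\mathsf T}v\cdot\delta\nabla\zeta+\zeta v\cdot\xi-\zeta f\cdot u,\\
\operatorname{div}(Zu)&=\zeta v\cdot\xi+\tfrac12pv\cdot\delta\nabla\zeta+\kappa\zeta\,v\cdot\sigma,\\
\operatorname{div}(\zeta\delta s^2n)&\le\zeta(2v\cdot Gn-s^2)+s^2n\cdot\delta\nabla\zeta+\Lambda\zeta\delta s^2,\\
\operatorname{div}\big(\theta\delta(G^{\mathsf T}-G)\xi\big)&=\theta(|\xi|^2+2\xi\cdot V)-\theta\delta f\cdot\xi.
\end{aligned}$$

The last line uses that $\theta\nabla p$ is a gradient and that $G-G^{\mathsf T}$ is antisymmetric with divergence $\nabla p-f$. Hence the field

$$\mathcal X=\zeta G^{\mathsf T}u-Zu-\tfrac23\zeta\delta s^2n+\theta\delta(G^{\mathsf T}-G)\xi$$

satisfies

$$\operatorname{div}\mathcal X\ge I-\zeta f\cdot u-\theta\delta f\cdot\xi-\Lambda\zeta\delta s^2.$$

Assume that the right-hand side of (7) is finite. Interior estimates give $\xi\in L^2(E)$. Since $\zeta$ is bounded, $\eta^2I$ and $\eta^2u\cdot\nabla Z$ are integrable.

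Truncate $Z$ at the levels $\pm L$. Then $\eta^2|\mathcal X|/\delta$ is integrable as well. So we may test with $\eta^2\min(1,(\delta/h-1)_+)$ and let $h\to0$ and then $L\to\infty$. This yields

$$\int\eta^2I\le C\int\eta|\nabla\eta|\big(\zeta\delta D+\zeta|p||u|+\theta\delta|G||\xi|\big)+\int\eta^2\big(\zeta\delta s|f|+\theta\delta|f||\xi|+\Lambda\zeta\delta s^2\big).$$

Lemma 3, the bound $\theta\le\zeta$ and Young's inequality give (7). □

*Proof of Lemma 3* We have $G=0$ a.e. in $\{u=0\}$, and $I$ is invariant under $(u,p)\mapsto(-u,-p)$. So let $s>0$ and $p\ge0$.

*Step 1: The range of $\kappa$.* If $W\le N$, write $p=s\tan\phi$. Hölder's inequality gives

$$\kappa=\tfrac13(\cos\phi)^{2/3}\int_0^{\tan\phi}(1+\tau^2)^{-2/3}d\tau\le\tfrac13\big(\tfrac12\phi^2\sin2\phi\big)^{1/3}.$$

The maximum of $\phi^2\sin2\phi$ on $[0,\pi/2]$ is less than $1$, so $0\le\kappa\le0.27$. If $W>N$, then $\kappa$ is zero or equals one of its values on $\{W=N\}$.

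*Step 2: Elimination of $\xi$.* Let $W<N$, and put $\hat p=p/W$, $\hat s=s/W$ and $R=\hat st-\frac12\hat pv$. Then $\vartheta:=\theta/\zeta=\frac16\hat p^{2/3}$, and the middle term of $I$ equals $\frac23\zeta R\cdot(\hat p\xi+\hat s\sigma)$. Completing the square,

$$\vartheta(|\xi|^2+2\xi\cdot V)+\tfrac23\hat pR\cdot\xi=\vartheta\Big|\xi+V+\frac{\hat pR}{3\vartheta}\Big|^2-\vartheta|V|^2-\tfrac23\hat pR\cdot V-\tfrac23\hat p^{4/3}|R|^2,$$

where the square is omitted if $\hat p=0$. Use $\hat p^{4/3}\le1$ and $\hat s\sigma-R=\frac12\hat pv-\frac13\hat ssn$. Then $I/\zeta$ is at least the completed square plus

$$\begin{aligned}J:={}&|T|^2+\tfrac29s^2-\kappa v\cdot\sigma-\vartheta|V|^2+\varepsilon\big(\tfrac12t\cdot v+\tfrac16sv\cdot n-t\cdot V\big)\\&+\omega\big(\tfrac13v\cdot V-\tfrac16s^2\big)-\tfrac29\omega's\,t\cdot n.\end{aligned}$$

Here $\varepsilon=\frac23\hat p\hat s\in[0,\frac13]$, $\omega=\hat p^2$, $\omega'=1-\omega$, and $\vartheta=\frac16\omega^{1/3}\le0.09(1+\omega)$. In $\{W\ge N\}$ we have $\nabla\zeta=0$ a.e., and the same holds with $\varepsilon=\omega=\omega'=0$ and $\vartheta\le\frac16$.

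It suffices to show that $J$ is a positive definite form in $(T,s)$. Compactness of the parameter range then gives $J\ge cD$, and the completed square controls $\vartheta|\xi|^2$. Since $J$ is affine in $(\omega,\omega',\vartheta)$ and decreasing in $\vartheta$, three cases remain:

$$\text{I: }(\omega,\omega',\vartheta)=(1,0,0.18),\qquad\text{II: }(0,1,0.09),\qquad\text{III: }(0,0,\tfrac16)\text{ with }\varepsilon=0.$$

*Step 3: Coordinates.* Choose axes with $e=e_1$ and $n=(c,b,0)$, where $b^2+c^2=1$. Put $y=T_{11}$, $z=T_{12}$ and $d=G_{12}-G_{21}$. Then

$$T_{21}=z+\tfrac23bs-d,\qquad V=(bd,-cd,V_3),\qquad V_3^2\le2O^2,$$

where $O^2=T_{13}^2+T_{31}^2+T_{23}^2+T_{32}^2$. These four entries contribute

$$O^2-\vartheta V_3^2-\varepsilon T_{13}V_3\ge(1-0.36-\sqrt2/3)\,O^2,$$

which is positive definite. Since $\operatorname{tr}G=0$,

$$T_{22}^2+T_{33}^2=\tfrac12(y+\tfrac23cs)^2+\tfrac12(T_{22}-T_{33})^2.$$

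What is left is a form in $(y,z,d,s)$, which for $s=1$ reads

$$\begin{aligned}&\tfrac32y^2+\tfrac23cy+\tfrac29(1+c^2)+z^2+(z+\tfrac23b-d)^2-\vartheta d^2-\kappa(y-\tfrac c3)\\&\quad+\varepsilon\big(\tfrac y2+\tfrac c6-d(by-cz)\big)+\omega\big(\tfrac{bd}3-\tfrac16\big)-\tfrac29\omega'(cy+bz).\end{aligned}$$

Put $k=\kappa-\frac\varepsilon2$, $M=(\frac23-\frac29\omega')c-k$ and $K=\frac23-\frac19\omega'$. Minimizing over $y$ and $z$ produces the terms $-\frac16(M-\varepsilon bd)^2$ and $-\frac12\big(Kb-(1-\frac{\varepsilon c}2)d\big)^2$. The result is $C_2d^2-C_1bd+C_0$, where

$$C_2=1-\vartheta-\tfrac12\big(1-\tfrac{\varepsilon c}2\big)^2-\tfrac{\varepsilon^2b^2}6\ge\tfrac12-\vartheta+\tfrac{\varepsilon c}2-\tfrac{\varepsilon^2}6$$

and

$$\begin{aligned}
\text{I:}\quad&C_1=\tfrac13+\tfrac{\varepsilon c}9+\tfrac{\varepsilon k}3,&&C_0=\tfrac5{18}+\big(\tfrac{5\kappa}9+\tfrac\varepsilon{18}\big)c-\tfrac{2c^2}{27}-\tfrac{k^2}6,\\
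\text{II:}\quad&C_1=\tfrac79+\tfrac{7\varepsilon c}{54}+\tfrac{\varepsilon k}3,&&C_0=\tfrac{83}{162}+\big(\tfrac{13\kappa}{27}+\tfrac{5\varepsilon}{54}\big)c-\tfrac{49c^2}{486}-\tfrac{k^2}6,\\
\text{III:}\quad&C_1=\tfrac23,&&C_0=\tfrac49+\tfrac{5\kappa c}9-\tfrac{2c^2}{27}-\tfrac{\kappa^2}6.
\end{aligned}$$

*Step 4: The discriminant.* Let $x=\max(-c,0)$ and $x'=\max(c,0)$. We have $C_1>0$, $|k|\le0.27$ and $\varepsilon k\le\kappa^2/2$. This gives the bounds in the table. The last column is obtained by multiplying out, using $x^3\ge2x^2-x$ in case I and $x^3\ge0$ in case II.

| | $C_2\ge$ | $C_1\le$ | $C_0\ge$ | for $c\le0$: $C_0C_2-\frac14C_1^2b^2\ge$ |
|---|---|---|---|---|
| I | $0.301-x/6$ | $0.346+0.04x'$ | $0.265-0.169x-0.075c^2$ | $0.0497-0.1076x+0.0605x^2$ |
| II | $0.391-x/6$ | $0.79+0.05x'$ | $0.5-0.161x-0.101c^2$ | $0.0394-0.1463x+0.1434x^2$ |
| III | $1/3$ | $2/3$ | $0.43-0.15x-0.075c^2$ | $0.032-0.05x+0.086x^2$ |

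The three quadratics in the last column have negative discriminant. For $c\ge0$, the inequality $C_0C_2>\frac14C_1^2b^2$ follows from $c^2=1-b^2$ together with

$$0.265\cdot0.301>0.386^2/4,\qquad0.5\cdot0.391>0.84^2/4,\qquad0.43/3>1/9.$$

Hence $J$ is positive definite. □

## 5 Comparison and Blow-Up

We return to the minimizer. Its *rescaling* at $(x,r)$ consists of

$$(E-x)/r,\qquad r^{-1/2}u(x+r\,\cdot),\qquad r^{1/2}p(x+r\,\cdot).$$

It satisfies (3) with $r\Lambda$ in place of $\Lambda$ and a force of size $O(r^{3/2})$.

Call an open set $E_i$ with distance function $\delta_i$, together with a continuous solenoidal field $u_i$, *$M$-bounded* if

$$\int_{B_3}|\nabla u_i|^2+P(E_i,B_3)\le M,\qquad|u_i|\le M\delta_i^{1/2}\text{ in }B_3,\qquad|B_\ell(y)\setminus E_i|\ge\ell^3/M$$

for all $y\in B_3\setminus E_i$ and $\ell\le1$. By Lemma 1, rescalings with $x$ in a compact set and small $r$ are $M$-bounded with a uniform $M$.

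To join two such configurations we must dispose of the flux through possibly infinitely many pipes. We drain it through a dyadic tree of small area, a device familiar from branched transport [19].

**Lemma 4** *Let $(E_1,u_1)$ and $(E_2,u_2)$ be $M$-bounded, the first being a rescaling at $(x,r)$. Let $t$ be a small power of $1/2$, and suppose $|\delta_1-\delta_2|\le t$ and $|u_1-u_2|\le\epsilon\le1$ in $B_3$. Let $F\triangle E_2\Subset B_{1/2}$ and $u_2=0$ a.e. outside $F$. Then there is $\rho\in[1,2]$, satisfying (9) below, such that*

$$\int_{B_\rho}|\nabla u_1|^2+P(E_1,B_\rho)\le\int_{B_\rho}|\nabla u_2|^2+P(F,B_\rho)+C\big(|(E_1\triangle E_2)\cap B_3|+t+r+t^{-k}\epsilon^{1/2}\big).\tag{8}$$

*Here $k$ is absolute and $C$ depends only on $M$, $\Lambda$ and $\|f\|_\infty$.*

*Proof* By the one-dimensional maximal inequality and Fubini's theorem we can choose $\rho$ with two properties. First, the traces of $E_1$ and $E_2$ on $\partial B_\rho$ differ in area by at most $C|(E_1\triangle E_2)\cap B_3|$. Second, the shells $A_\ell=\{||x|-\rho|<\ell\}$ satisfy

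$$P(E_1,A_\ell)+P(E_2,A_\ell)+\int_{A_\ell}|\nabla u_2|^2\le C\ell\quad\text{for all }\ell\le1.\tag{9}$$

We write $\lesssim$ for inequalities up to a factor $Ct^{-k}$, where $k$ may increase from line to line.

*Step 1: Covering.* Let $\ell_j=2^{3-j}$ and $t=\ell_J$. For $j\ge0$ let $X_j$ be a maximal $\ell_j$-separated subset of $\partial B_\rho$. We treat points of different levels as distinct. Put $d=\max(\delta_1,\delta_2)$ and select two kinds of points.

- *Wall points* are the $y\in X_j$, $j\ge J$, with $2\ell_j\le d(y)\le7\ell_j$.
- *Inner points* are the $y\in X_J$ with $d(y)>7t$.

The balls $B_{\ell_j}(y)$ around selected points cover $\partial B_\rho\cap(E_1\cup E_2)$. For an inner point, $B_{2t}(y)\subset E_1\cap E_2$. For a wall point, the density bound and the relative isoperimetric inequality give $P(E_i,B_{8\ell_j}(y))\ge c\ell_j^2$ for $i=1$ or $i=2$. By (9) there are at most $C/\ell_j$ wall points of level $j$.

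Let $z=u_1-u_2$. For a wall point, $|z|\le\min(\epsilon,C\ell_j^{1/2})$ in $B_{2\ell_j}(y)$. Altogether there are $\lesssim\ell_j^{-1}$ selected points of level $j$, and $|z|\lesssim\epsilon^{1/2}\ell_j^{1/4}$ in their doubled balls.

*Step 2: Cutting off.* For selected $y$ take a cut-off $\psi_y$ between $B_{\ell_j}(y)$ and $B_{2\ell_j}(y)$. Order the points by level, and put

$$\phi_y=\psi_y\prod_{y'<y}(1-\psi_{y'}),\qquad\chi=\chi_{\mathbb R^3\setminus B_\rho}\Big(1-\sum_y\phi_y\Big),\qquad h_y=\chi_{\mathbb R^3\setminus B_\rho}\,z\cdot\nabla\phi_y.$$

Set $h_y=0$ for unselected $y$. We have $|\nabla\phi_y|\le C/\ell_j$, and balls of one level have bounded overlap. Hence

$$\Big\|\sum_{y\in X_j}|z||\nabla\phi_y|\Big\|_{L^2}\lesssim\epsilon^{1/2}\ell_j^{1/4},\qquad\Big|\int h_y\Big|\lesssim\epsilon^{1/2}\ell_j^{9/4}.$$

The partial sums of $z(1-\sum\phi_y)$ therefore converge in $H^1$, and the limit has zero trace on $\partial B_\rho$. Thus $\chi z\in H^1(B_3)$ and $\operatorname{div}(\chi z)=-\sum h_y$. Since $\chi z=z$ near $\partial B_3$, we get $\sum\int h_y=0$.

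*Step 3: The tree.* Give each $y\in X_j$, $j\ge1$, a parent $\hat y\in X_{j-1}$ within distance $\ell_{j-1}$. The set $X_0$ is a single point. Put $r_j=t\ell_j/(j+1)^2$. Let $T_y$ be the $r_j$-neighbourhood of the segment $[y,\hat y]$, and let $\omega_y$ be the uniform probability density on $B_{r_{j+1}}(y)$.

Let $Q_y$ be the sum of $\int h_{y'}$ over $y$ and all its descendants $y'$. Summing geometric series,

$$|Q_y|\lesssim\epsilon^{1/2}\ell_j^{9/4},\qquad\sum_{y\in X_j}|Q_y|\lesssim\epsilon^{1/2}\ell_j^{5/4}.$$

Since $Q_y=0$ at the root, telescoping gives

$$\sum_yh_y=\sum_y\Big(h_y-\omega_y\int h_y\Big)+\sum_{y\notin X_0}Q_y(\omega_y-\omega_{\hat y}).$$

Each term has mean zero and is supported in $B_{2\ell_j}(y)$ or in $T_y$. In a convex set, the divergence equation can be solved in $H_0^1$ with constant $C(\text{diameter}/\text{inradius})^4$, see [10, Lemma III.3.1]. We do this term by term. The solutions of level $j$ add up to a field whose gradient has $L^2$ norm $\lesssim(j+1)^{11}\epsilon^{1/2}\ell_j^{1/4}$. The sum $b$ over all levels therefore satisfies

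$$\operatorname{div}b=\sum_yh_y,\qquad\|\nabla b\|_{L^2}\lesssim\epsilon^{1/2}.$$

*Step 4: The competitor.* Let $A$ be the union of all tubes $T_y$ and of the doubled balls around wall points. Then

$$P(A)\le C\sum_{j\ge1}r_j/\ell_j+C\sum_{j\ge J}\ell_j\le Ct.$$

The field $w=u_2+\chi z+b$ is solenoidal and equals $u_1$ near $\partial B_3$. It vanishes a.e. outside $F'=(F\cap B_\rho)\cup(E_1\setminus B_\rho)\cup A$. Moreover

$$\|\nabla w-\chi\nabla u_1-(1-\chi)\nabla u_2\|_{L^2}\lesssim\epsilon^{1/2},$$

with $\chi=0$ in $B_\rho$ and $\chi=1$ outside $B_{\rho+2t}$. Insert $(F',w)$ into the rescaled inequality (3). Convexity of $|\cdot|^2$ and the choice of $\rho$ give (8). □

**Lemma 5** *Let $x_k$ stay in a compact subset of $\Omega$, let $r_k\to0$, and let $\delta(x_k)\le r_k$. Along a subsequence, the rescalings at $(x_k,r_k)$ satisfy $\delta_k\to\delta_\infty$ and $u_k\to u_\infty$ locally uniformly, and $E_k\to E_\infty:=\{\delta_\infty>0\}$ in $L^1_{loc}$. If $u_\infty$ vanishes in a nonempty open subset of a component $U$ of $E_\infty$, then $U$ is a half-space.*

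*Proof* The convergence follows from Lemma 1. The density bound passes to the limit, and it identifies the $L^1_{loc}$ limit with $\{\delta_\infty>0\}$. The field $u_\infty$ solves the homogeneous Stokes system in $E_\infty$, so it is analytic there and vanishes in all of $U$.

Apply Lemma 4 at scale $Rr_k$, for any fixed $R$, with the limit as second configuration. Let $k\to\infty$ and then $t\to0$. By (9), the limit of the spheres $\partial B_\rho$ carries no perimeter of $E_\infty$. Lower semicontinuity thus shows that $E_\infty$ minimizes perimeter among all compact perturbations $F$ outside of which $u_\infty$ vanishes.

By the density bound, the essential boundaries of $U$ and $E_\infty\setminus U$ lie in that of $E_\infty$. So both sets have locally finite perimeter, by Federer's criterion. The density bound also prevents them from sharing a reduced boundary point. Hence their perimeters add up to that of $E_\infty$.

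Taking $F=U'\cup(E_\infty\setminus U)$ now shows that $U$ minimizes perimeter in $\mathbb R^3$. It therefore agrees a.e. with a half-space [16]. By the density bound it agrees with it exactly. □

## 6 Partial Regularity

We work with the measures on $E$

$$m_N:=\min(W,N)^{2/3}D\,dx,\qquad m:=W^{2/3}D\,dx.$$

We first relate the pressure at an arbitrary point to these measures. Fix a compact subset of $\Omega$. All points below lie in a fixed compact neighbourhood of it.

Call $x\in E$ *active* if $\delta(x)a(x)^2\ge\epsilon_0$. If $\epsilon_0$ and $h_0$ are small, then every inactive $x$ with $\delta(x)\le h_0$ has a *successor* $x'$ with

$$|x'-x|=\delta(x)/4,\qquad\delta(x')\ge\tfrac65\delta(x).$$

Indeed, a sequence of counterexamples, rescaled by $\delta(x_k)$, converges by Lemma 5 to a point of a half-space. There the ratio $5/4$ is attained.

Given $h\le h_0$ and $x$ with $\delta(x)<h$, follow successors $x=x_0,x_1,\dots$ up to the first point $x^*$ that is active or has $\delta(x^*)\ge h$. This takes at most $C\log(2h/\delta(x))$ steps. We have $|x_i-x|\le\frac54\delta(x_i)$ and $d:=\delta(x^*)\le\frac54h$. By (4),

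$$|p(x)-p(x^*)|\le C\sum_{x_i\ne x^*}\big(a(x_i)+\delta(x_i)\|f\|_\infty\big)\le C\delta(x)^{-1/2}.\tag{10}$$

If $x^*$ is active, then $\int_{B_{x^*}}s^2\ge cd^2$. Hölder's inequality and (5) then give

$$d^{5/3}\le Cm(B_{x^*}),\qquad d^2\min(|p(x^*)|,N)^{2/3}\le Cm_N(B_{x^*})+Cd^{5/3}.\tag{11}$$

Finally, every $y\in B_{x^*}$ satisfies $|y-x|\le4\delta(y)$. So for any measure $m'$ on $E$,

$$d^{-3}m'(B_{x^*})\le C\mathcal Am'(x),\qquad\text{where }\mathcal Am'(x):=\int_{\{|y-x|\le4\delta(y)\}}\frac{dm'(y)}{\delta(y)^3}.\tag{12}$$

By Fubini's theorem, $\int\mathcal Am'\,dx\le Cm'(E)$.

**Lemma 6** *The measure $m$ is locally finite in $\Omega$.*

*Proof* Apply (7) with $\eta$ from Lemma 2. By (6), the terms containing $\nabla\eta$ are bounded uniformly in $N$. So are the integrals over $\{\delta\ge h\}$, which is a compact subset of $E$. On $\{\delta<h\}$ the term containing $\Lambda$ can be absorbed if $h$ is small.

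It remains to treat the force. Let $x\in\operatorname{spt}\eta\cap\operatorname{spt}f$ with $0<\delta(x)<h$. For small $h$ we have $\eta=1$ in $B_{x^*}$. By (5) and (10)–(12),

$$\delta(x)^2\zeta(x)\le C(h)+Ch^3\mathcal A(\eta^2m_N)(x).$$

The force term is thus at most $C(h)+Ch^3\int\eta^2dm_N$. The last integral is finite, so it can be absorbed. Letting $N\to\infty$ gives $\int\eta^2dm<\infty$. Since $\eta=1$ near $S$, the claim follows. □

For $x\in S$ we introduce the scale invariant quantity

$$Y(x,r):=r^{-5/3}m(B_r(x))+\sup\big\{r^{4/3}|p(y)|^{8/3}:y\in B_r(x),\ \delta(y)\ge r/10\big\},$$

with $\sup\emptyset=0$.

**Lemma 7** *For compact $K\subset\Omega$ there are $\tau\in(0,\frac18)$ and $\epsilon_1>0$ such that, for $x\in S\cap K$,*

$$Y(x,r)+r\le\epsilon_1\quad\Longrightarrow\quad Y(x,\tau r)\le\frac\tau2\big(Y(x,r)+r\big).$$

*Proof* Consider any sequence with $\lambda_k^{8/3}:=Y(x_k,r_k)+r_k\to0$. It suffices to show, along a subsequence and with an absolute constant $C$, that

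$$\limsup_{k\to\infty}\lambda_k^{-8/3}Y(x_k,\tau r_k)\le C\tau^{4/3}.\tag{13}$$

We rescale at $(x_k,r_k)$ and mostly omit the index $k$. Then $0\in S$, $m(B_1)\le\lambda^{8/3}$, and $|p|\le\lambda$ in $B_1\cap\{\delta\ge1/10\}$. The rescaled $\Lambda$ and $f$ are $O(\lambda^{8/3})$.

*Step 1: The linear limit.* Since $\int_{B_1}s^{8/3}\le\lambda^{8/3}\to0$, Lemma 5 shows that each component $U$ of $E_\infty$ which meets $B_{1/4}$ is a half-space. It does not contain $0$, and it contains a point of $B_{1/2}$ with $\delta_\infty\ge1/5$.

Hence $(u,\nabla u,p)/\lambda$ converges locally uniformly in $U\cap B_1$. The limit $(\bar u,\bar p)$ solves the homogeneous Stokes system and satisfies $\|\bar u/\delta_\infty\|_{L^{8/3}}\le1$. By (4), $\bar u$ belongs to $H^1(U\cap B_{3/4})$, and it has zero trace on $\partial U$. Regularity at a flat boundary gives

$$|\bar p|+|\nabla\bar u|+|\bar u|/\delta_\infty\le C\quad\text{in }U\cap B_{1/4},\tag{14}$$

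with $C$ absolute. This proves (13) for the second term of $Y$.

*Step 2: A cut-off that avoids points of high pressure.* Fix a small $h>0$. Let $\mathcal R$ be the set of radii $\rho$ with

$$\int_{\{y\in B_1:\,||y|-\rho|\le4\delta(y)\}}\frac{dm(y)}{\delta(y)}\ge h.$$

By Fubini's theorem, $|\mathcal R|\le8\lambda^{8/3}/h\to0$. So for large $k$ there is a radial Lipschitz cut-off $\eta$ between $B_\tau$ and $B_{2\tau}$ such that $|\nabla\eta|\le2/\tau$ and $\nabla\eta=0$ a.e. in $\{|x|\in\mathcal R\}$. We claim that

$$\int_{\mathcal L}\delta^2|p|^{8/3}\le Ch\lambda^{8/3},\qquad\text{where }\mathcal L:=B_{1/2}\cap\{0<\delta<h,\ |x|\notin\mathcal R\}.\tag{15}$$

For $x\in\mathcal L$, follow successors with stopping level $1/10$. All the balls $B_{x_i}$ lie in $B_1$. Let $\mathfrak g^2$ be the maximal function of $s^2\chi_{B_1\cap E}$. Then $\|\mathfrak g\|_{L^{8/3}}\le C\lambda$ and $a(x_i)\le C\mathfrak g(x)$. By (10),

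$$|p(x)|\le C|\log\delta(x)|\,(\mathfrak g(x)+\lambda)+|p(x^*)|.$$

The first term contributes at most $Ch^2|\log h|^{8/3}\lambda^{8/3}$ to (15). If $x^*$ is not active, then $|p(x^*)|\le\lambda$.

Now let $x^*$ be active. By (11), $d^2|p(x^*)|^{2/3}\le Cm(B_{x^*})$. Since $|x|\notin\mathcal R$, we also have $m(B_{x^*})\le\frac32hd$. Therefore $d|p(x^*)|^{2/3}\le Ch$, and by (12)

$$\delta(x)^2|p(x^*)|^{8/3}\le d^{-3}\big(d|p(x^*)|^{2/3}\big)^3d^2|p(x^*)|^{2/3}\le Ch^3\mathcal A(m|_{B_1})(x).$$

Integration proves (15). This is the step that requires the exponent $2/3$ in the weight.

*Step 3: Conclusion.* Apply (7) with this $\eta$ and let $N\to\infty$.

The term containing $\Lambda$ is $o(\lambda^{8/3})$. So is the force term, because (10)–(12) bound $\int_{B_{1/2}\cap E}\delta^2W^{2/3}$ uniformly.

On $\{\delta\ge h\}$, the two terms containing $\nabla\eta$ contribute at most $C\tau^3\lambda^{8/3}$ for large $k$, with $C$ absolute. This follows from (14) and $\delta\le2\tau$ in $B_{2\tau}$.

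On $\{\delta<h\}$, the first of them is at most $Ch^2\tau^{-2}\lambda^{8/3}$. By the Cauchy–Schwarz inequality and (15), the second is at most

$$\frac C\tau\,m(B_1)^{1/2}\Big(\int_{\mathcal L}\delta^2\big(|p|^{8/3}+s^{8/3}\big)\Big)^{1/2}\le\frac C\tau h^{1/2}\lambda^{8/3}.$$

Letting $k\to\infty$ and then $h\to0$ gives $\limsup\lambda^{-8/3}m(B_\tau)\le C\tau^3$. This proves (13). □

*Proof of Theorem 1* Openness of $E$ and Hölder continuity of $u$ were shown in Lemma 1. Lemma 6 gives $s\in L^{8/3}_{loc}(\Omega)$, where $s$ is extended by zero to $S$. By (4) and Fubini's theorem, $\nabla u\in L^{8/3}_{loc}(\Omega)$.

Since $m$ has a locally integrable density, the set

$$\Sigma_0:=\Big\{x\in S:\limsup_{r\to0}r^{-5/3}m(B_r(x))>0\Big\}$$

satisfies $\mathcal H^{5/3}(\Sigma_0)=0$, see [15, Sect. 2.4.3]. Fix $x\in S\setminus\Sigma_0$.

*Step 1: Smallness of $Y$.* Consider points $y$ with $|y-x|\le20\delta(y)$. For these,

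$$\delta(y)^{1/2}a(y)\le C\big(\delta(y)^{-5/3}m(B_{21\delta(y)}(x))\big)^{3/8}\to0\quad\text{as }\delta(y)\to0.$$

So they are inactive when $\delta(y)$ is small, and their successors again satisfy $|y'-x|\le20\delta(y')$. By (10), $\delta(y)^{1/2}p(y)\to0$ uniformly over these points. Consequently

$$\sup_{x'\in S\cap B_r(x)}Y(x',r)\to0\quad\text{as }r\to0.$$

*Step 2: Decay.* Fix a small $r$. Iterating Lemma 7 gives $Y(x',\tau^jr)\le\tau^j(Y(x',r)+r)$ for all $x'\in S\cap B_r(x)$ and all $j$. Thus $m(B_\rho(x'))\le C\rho^{8/3}$ for $\rho\le r$. It follows that $a\le C\delta^{-1/8}$ near $x$, and by (4) that $|u|\le C\delta^{7/8}$ near $x$.

*Step 3: Almost minimality.* Apply Lemma 4 to the rescaling at $(x',\rho)$, with $x'\in S$ near $x$. Take $E_2=E_1$, $u_2=0$ and $\epsilon=C\rho^{3/8}$, and let $t$ be comparable to a suitably small power of $\rho$. For some $\alpha>0$ we obtain

$$P(E,B_{\rho/2}(x'))\le P(F,B_{\rho/2}(x'))+C\rho^{2+2\alpha}\quad\text{whenever }F\triangle E\Subset B_{\rho/2}(x').$$

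By Tamanini's theorem [18], sets in $\mathbb R^3$ with this property have a $C^{1,\alpha}$ boundary without singular points.

Let $\Sigma$ consist of those points of $\partial E\cap\Omega$ near which $E$ is not a $C^{1,\alpha}$ subgraph for any $\alpha>0$. This set is relatively closed, and we have shown $\Sigma\subset\Sigma_0$.

*Step 4: The optimality condition.* Near a point of $(\partial E\cap\Omega)\setminus\Sigma$, the functions $\nabla u$ and $p$ are Hölder continuous up to $\partial E$, see [14]. On $\partial E$ we have $\nabla u=\partial_\nu u\otimes\nu$ and $\partial_\nu u\cdot\nu=0$.

Vary $(E,u)$ as in Sect. 3, by the flow of a field $X$ supported near this point. The derivative of the velocity is solenoidal and equals $-(X\cdot\nu)\partial_\nu u$ on $\partial E$. Integration by parts shows that the bulk energy has derivative $-\int_{\partial E}|\partial_\nu u|^2X\cdot\nu$.

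The volume constraint yields one multiplier $\lambda\ge0$ for the whole regular part. Hence $H+\lambda=|\partial_\nu u|^2$ in the weak sense, which is (2) after undoing the normalization. Schauder estimates, applied alternately to this equation and to the Stokes system, give the stated regularity. □
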